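\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}

\title{A short proof of the anisotropic oracle inequalities\\ in noisy quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical risk minimization from a sample $Z_i=X_i+\epsilon_i$, $i=1,\dots,n$, is revisited. We give a short and self-contained proof of the exact oracle inequality of \citet{loustau13} for the deconvolution empirical risk minimizer. Because the kernel is band-limited, the noisy empirical process is sub-Gaussian for the Lebesgue $L_2$-norm on a single event of large probability. One chaining then replaces Talagrand's inequality, the iterated localization and the separate treatment of multiple oracles.

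The proof needs neither brackets nor a bounded loss. The non-exact oracle inequality follows from the same estimate.
\end{abstract}

\noindent\textbf{Keywords:} Quantization, Deconvolution, Fast rates, Margin assumption, Chaining.

\section{Introduction}

Vector quantization summarizes a probability distribution by a simple object, such as a finite set of centers \citep{graf}. Let $X$ have an unknown density $f$ on $\R^d$, let $\GG$ be a set of quantizers, and let $\ell(g,x)$ be the loss suffered by $g\in\GG$ at $x$. One looks for a quantizer with small risk $R(g)=\int\ell(g,x)f(x)dx$. In $k$-means clustering, for instance, $g=(c_1,\dots,c_k)$ and $\ell(g,x)=\min_j|x-c_j|^2$.

In noisy quantization, the independent copies $X_1,\dots,X_n$ of $X$ are hidden. The data are
\[
Z_i=X_i+\epsilon_i,\qquad i=1,\dots,n,
\]
where the errors $\epsilon_i$ are i.i.d., independent of the $X_i$, and have a known density $\eta$. Following \citet{loustaumarteau}, one replaces $f$ in the risk by a deconvolution kernel estimator with bandwidth $\lambda$, and takes a minimizer $\hat g_n^\lambda$. The main theorem of \citet[Theorem 3]{loustau13} is an exact oracle inequality for this procedure: with high probability,
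\begin{equation}\label{exact}
R(\hat g_n^\lambda)\le\inf_{g\in\GG}R(g)+Cn^{-\tau}.
\end{equation}
The exponent $\tau$ is an explicit function of the entropy of the loss class, a margin parameter, the anisotropic smoothness of $f$ and the ill-posedness of the problem.

The original proof adapts the localization method of \citet{kolt}. It applies the version of Talagrand's inequality due to \citet{bousquet} on each level set of the excess risk, bounds the expected suprema by a maximal inequality imported from \citet{loustau12}, and solves a fixed point equation. A second localization is called upon when the risk has several minimizers. We know of no other proof. The related bounds of \citet{loustau12,loustau12b} and \citet{chichi} also rest on localization. For density estimation in inverse problems, \citet{klemela} analyse a minimizer over the whole class with ordinary entropy in the Gaussian white noise model. With i.i.d.\ data they turn to brackets and assume that the inverse operator preserves positivity, which a deconvolution kernel does not do in general.

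In this paper, we show that the i.i.d.\ problem can be handled as if it were Gaussian. The deconvolved losses are band-limited. A band-limited function cannot be large at many sample points, relative to its $L_2$-norm, unless these points cluster at the scale of the bandwidth. Clustering is unlikely, and it is an event that does not involve $\GG$. Outside this event, all empirical variances are under control at once, and the empirical process has sub-Gaussian increments with no sup-norm term. A single chaining then bounds all its increments, and the margin assumption is used only once, in a final scalar inequality.

The tools are classical, and our contribution is to combine them in this problem. The bias--variance decomposition and the variance bound by Plancherel's identity come from \citet{loustaumarteau} and \citet{loustau13}. Lemma~\ref{squares} is an inequality of Plancherel--P\'olya type, proved by the duality argument of the large sieve \citep{bombieri}; \citet{bass} use such an inequality at random points, also with a Chernoff bound on clustering. Lemma~\ref{tail} is a variant of the self-normalized inequalities of \citet{bercu} and \citet{delyon}. Lemma~\ref{chaining} is the chaining of \citet{dudley}, and deriving rates from a modulus of continuity is the method of \citet{vdg}. All the lemmas are proved in full.

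Section~\ref{s:decerm} recalls the estimator and the assumptions. One moment condition on the kernel has to be corrected there, since \eqref{exact} is false under its printed form. The theorems are stated in Section~\ref{s:main} and discussed in Section~\ref{s:conclusion}. Section~\ref{s:proofs} contains the proofs. The usual bias estimate and the counterexample to the printed condition are in Section~\ref{s:appendix}.

\section{Deconvolution ERM}\label{s:decerm}

\subsection{Construction of the estimator}

Write $\FF[u](\omega)=\int e^{\mathrm{i}\omega\cdot x}u(x)dx$ for the Fourier transform. Products and quotients of vectors are taken coordinatewise. As in \citet[Section 2.1]{loustau13}, we assume throughout that $\KK(x)=\prod_{j=1}^d\KK_j(x_j)$ is a product kernel, and that $\KK$ and $\eta$ belong to $L_2(\R^d)$. For a bandwidth $\lambda\in(0,1]^d$, set
\[
v=\prod_{j=1}^d\lambda_j,\qquad
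\KK_\lambda(x)=\frac1v\,\KK\Big(\frac x\lambda\Big),\qquad
k_\lambda=\FF^{-1}\left[\frac{\FF[\KK](\lambda\,\cdot)}{\FF[\eta]}\right].
\]
Then $k_\lambda*\eta=\KK_\lambda$, so that the deconvolution kernel estimator\footnote{In the notation of \citet{loustau13}, $k_\lambda=v^{-1}\KK_\eta(\cdot/\lambda)$, and the argument is written $Z_i-x$. This makes no difference when $\KK$ and $\eta$ are even. For asymmetric noise, $x-Z_i$ is the orientation that removes $\eta$ from the expectation, as is required there too.}
\[
\hat f_\lambda(x)=\frac1n\sum_{i=1}^nk_\lambda(x-Z_i)
\qquad\text{satisfies}\qquad\E\hat f_\lambda=\KK_\lambda*f .
\]
Again as in that paper, risks are restricted to a fixed compact set $K\subset\R^d$:
\[
R(g)=\int_K\ell(g,x)f(x)dx,\qquad
R_n^\lambda(g)=\int_K\ell(g,x)\hat f_\lambda(x)dx,\qquad
\hat g_n^\lambda\in\arg\min_{g\in\GG}R_n^\lambda(g).
\]
We regard $\ell(g)=\ell(g,\cdot)$ as an element of $L_2(K)$, and extend such functions by zero outside $K$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\R^d)$ with the Lebesgue measure. Thus $R(g)=\langle\ell(g),f\rangle$ and $R_n^\lambda(g)=\langle\ell(g),\hat f_\lambda\rangle$.

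\subsection{Assumptions}

The noise is mildly ill-posed.

\medskip\noindent
\textbf{(NA)} There are $\beta\in\R_+^d$ and $c_\eta>0$ with $|\FF[\eta](\omega)|\ge c_\eta\prod_{j=1}^d(1+|\omega_j|)^{-\beta_j}$ for all $\omega\in\R^d$.

\medskip
\citet{loustau13} asks that $|\FF[\eta]|$ have no zero and behave like $\prod_j|\omega_j|^{-\beta_j}$ at infinity. We keep only the lower bound, in the uniform sense in which it is used in Lemma 20 of that paper and stated by \citet{chichi}. Since $\FF[\eta]$ is square integrable, \textbf{(NA)} forces
\begin{equation}\label{half}
\beta_j>1/2,\qquad j=1,\dots,d.
\end{equation}
The kernel is band-limited.

\medskip\noindent
\textbf{(K1)} $\FF[\KK]$ is bounded and vanishes outside a box $\prod_{j=1}^d[-S_j,S_j]$.

\medskip
The smoothness of $f$ may depend on the direction, and the order of the kernel matches it.

\begin{definition}
Let $s\in(0,\infty)^d$ and $L>0$, and let $m_j=\lfloor s_j\rfloor$ be the largest integer strictly smaller than $s_j$. We write $f\in\HH(s,L)$ if, for each $j$, the function $f$ is $m_j$ times differentiable along the $j$-th basis vector $e_j$ and
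\[
|\partial_j^{m_j}f(x+ye_j)-\partial_j^{m_j}f(x)|\le L|y|^{s_j-m_j},\qquad x\in\R^d,\ y\in\R .
\]
\end{definition}

\noindent
\textbf{K($m$)} $\int\KK=1$ and, for each $j$, $\int(1+|x_j|^{s_j})|\KK(x)|dx<\infty$ and $\int x_j^l\KK(x)dx=0$ for $1\le l\le m_j$.

\medskip
In \citet{loustau13} the absolute moment is printed with exponent $m_j$ in place of $s_j$. The exponent $s_j$ is the usual one \citep[Section 1.2]{tsybakov}, and the bias bound quoted in the original proof requires it. Section~\ref{s:counter} shows that the theorem itself fails with $m_j$.

\section{Main results}\label{s:main}

Two further quantities enter the rate. The first is the size of the loss class $\LL=\{\ell(g):g\in\GG\}$.

\begin{definition}
An $\varepsilon$-net of $\LL$ is a set $\NN\subset L_2(K)$ such that every element of $\LL$ is within distance $\varepsilon$ of a point of $\NN$. The entropy $H(\LL,\varepsilon)$ is the logarithm of the smallest cardinality of an $\varepsilon$-net.
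\end{definition}

Choosing one function in each $\varepsilon$-bracket gives an $\varepsilon$-net. Hence $H(\LL,\varepsilon)$ is at most the entropy with bracketing used by \citet{loustau13}. The second quantity is the margin parameter, which goes back to \citet{mammen}.

\medskip\noindent
\textbf{Margin Assumption MA($\kappa$)} There is $\kappa_0>0$ such that, for every $g\in\GG$, some minimizer $g^*(g)$ of $R$ over $\GG$ satisfies
\[
\|\ell(g)-\ell(g^*(g))\|^2\le\kappa_0\Big[R(g)-\inf_{\GG}R\Big]^{1/\kappa}.
\]

\subsection{Exact oracle inequalities}

\begin{theorem}[Exact Oracle Inequality]\label{main}
Assume \textbf{(NA)}, \textbf{(K1)}, $f\in\HH(s,L)$, \textbf{K($m$)} with $m=\lfloor s\rfloor$, and \textbf{MA($\kappa$)} with $\kappa\ge1$. Assume that, for some $0<\rho<1$ and $c>0$,
\begin{equation}\label{entropy}
H(\LL,\varepsilon)\le c\,\varepsilon^{-2\rho}\qquad\text{for all }\varepsilon>0 .
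\end{equation}
Let
\begin{equation}\label{tuning}
\tau=\frac{\kappa}{2\kappa+\rho-1+(2\kappa-1)\sum_{j=1}^d\beta_j/s_j},
\qquad
\lambda_j\asymp n^{-\frac{2\kappa-1}{2\kappa s_j}\tau},\quad j=1,\dots,d.
\end{equation}
For every $t>0$ there is an integer $n_0(t)$ such that, for $n\ge n_0(t)$, with probability greater than $1-e^{-t}$, every minimizer $\hat g_n^\lambda$ satisfies
\[
R(\hat g_n^\lambda)\le\inf_{g\in\GG}R(g)+Cn^{-\tau}.
\]
The constant $C$ depends neither on $n$ nor on $t$.
\end{theorem}

Section~\ref{s:proofs} gives the proof. Two comments come first.

\begin{remark}[Comparison with \citet{loustau13}]
The rate, the bandwidth and the range of the parameters are those of the original theorem, and $R$ may have any number of minimizers. Condition \eqref{entropy} is weaker than the original bracketing condition. The proof also shows that, for large $n$, the probability of failure is at most $5\exp(-n^{\rho\tau/\kappa})$.
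\end{remark}

\begin{remark}[Square integrability of the noise density]
The standing assumption $\eta\in L_2(\R^d)$ serves only, through \eqref{half}, to make $nv$ grow like a power of $n$. By \eqref{tuning}, it can be replaced by the weaker condition $(2\kappa-1)\sum_j(1-2\beta_j)/s_j<2(2\kappa+\rho-1)$.
\end{remark}

\subsection{Non-exact oracle inequalities}

The margin assumption can be traded for a leading constant larger than one, as in \citet{lecue} for direct observations. The next statement is Theorem 10 of \citet{loustau13}, where the bound on the loss appears in the proof.

\begin{theorem}[Non-Exact Oracle Inequality]\label{nonexact}
In Theorem~\ref{main}, replace \textbf{MA($\kappa$)} by the conditions $f\ge c_0>0$ on $K$ and $0\le\ell\le M$, and take $\kappa=1$ in \eqref{tuning}. Then, for $n\ge n_0(t)$, with probability greater than $1-e^{-t}$,
\[
R(\hat g_n^\lambda)\le(1+\delta)\inf_{g\in\GG}R(g)+C(1+\delta^{-1})\,n^{-\tau}\qquad\text{for all }\delta>0,
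\]
where $C$ does not depend on $n$, $t$ or $\delta$.
\end{theorem}

\section{Conclusion}\label{s:conclusion}

Both oracle inequalities come from one estimate, inequality \eqref{basic} below, which holds with no margin assumption. It is obtained by making fuller use of \textbf{(K1)}. In the original proof this condition bounds the variances and sup-norms of the deconvolved losses. Here it also bounds their empirical variances, and after that no concentration inequality for suprema is needed.

We have not revisited the finite dimensional case $\rho=0$, which lies outside Theorem~\ref{main}. For noisy $k$-means it is treated in \citet[Section 4]{loustau13} and by \citet{chichi}, who also select the bandwidth from the data.

\section{Proofs}\label{s:proofs}

The only probabilistic tools are Markov's inequality and the union bound. The letter $C$ denotes constants that may change from line to line. They depend only on $d$, $K$, $\KK$ and the constants in the assumptions, including those implicit in \eqref{tuning}.

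\subsection{Intermediate lemmas}

\subsubsection{Notations}

Fix $\lambda\in(0,1]^d$ and put $B=\prod_j\lambda_j^{-\beta_j}$. For $h\in L_2(K)$, let
\[
Y_i(h)=\langle h,k_\lambda(\cdot-Z_i)\rangle,\qquad
\nu(h)=\frac1n\sum_{i=1}^n\big(Y_i(h)-\E Y_i(h)\big)=\langle h,\hat f_\lambda-\KK_\lambda*f\rangle .
\]
On the support of $\FF[k_\lambda]$ we have $|\lambda_j\omega_j|\le S_j$, hence $1+|\omega_j|\le(1+S_j)/\lambda_j$. So \textbf{(NA)} and \textbf{(K1)} give
\begin{equation}\label{fourier}
|\FF[k_\lambda](\omega)|^2\le CB^2e^{-|\lambda\omega|^2/2},\qquad\omega\in\R^d .
\end{equation}
In particular $|Y_i(h)|\le\|k_\lambda\|\|h\|<\infty$, and for every sample $\nu$ is a continuous linear form on $L_2(K)$. Finally, the density $f*\eta$ of $Z_i$ is bounded by $\|f\|_\infty\le C$ (Lemma~\ref{bias}).

\subsubsection{Sub-Gaussian increments}

\begin{lemma}\label{squares}
There are a constant $C_1$ and an event $\Omega$ with $\P(\Omega^c)\le ne^{1-nv}$ on which
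\[
\frac1n\sum_{i=1}^n\big(Y_i(h)^2+\E Y_i(h)^2\big)\le C_1B^2\|h\|^2\qquad\text{for all }h\in L_2(K).
\]
\end{lemma}

\begin{proof}
The variable $Y_i(h)$ is the convolution of $h$ with $k_\lambda(-\,\cdot)$, evaluated at $Z_i$. As $Z_i$ has a bounded density, Plancherel's identity and \eqref{fourier} give
\begin{equation}\label{variance}
\E Y_i(h)^2\le CB^2\|h\|^2 .
\end{equation}
Let $\psi(x)=e^{-|x/\lambda|^2/2}$, and let $N_i=\sum_{l=1}^n\psi(Z_i-Z_l)$, a smooth count of the neighbours of $Z_i$. For real $a_1,\dots,a_n$, Plancherel's identity, \eqref{fourier} and $2a_ia_l\le a_i^2+a_l^2$ give
\begin{align*}
\Big\|\sum_ia_ik_\lambda(\cdot-Z_i)\Big\|^2
&\le CB^2\int\Big|\sum_ia_ie^{\mathrm{i}\omega\cdot Z_i}\Big|^2e^{-|\lambda\omega|^2/2}\frac{d\omega}{(2\pi)^{d/2}}\\
&=\frac{CB^2}{v}\sum_{i,l}a_ia_l\,\psi(Z_i-Z_l)
\le\frac{CB^2}{v}\Big(\max_iN_i\Big)\sum_ia_i^2 .
\end{align*}
Take $a_i=Y_i(h)$. Then $\sum_ia_i^2=\langle h,\sum_ia_ik_\lambda(\cdot-Z_i)\rangle$, and the Cauchy--Schwarz inequality yields
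\begin{equation}\label{sieve}
\sum_iY_i(h)^2\le\frac{CB^2}{v}\Big(\max_iN_i\Big)\|h\|^2 .
\end{equation}
For every $z$ we have $\E\psi(z-Z_l)\le Av$, where $A=(2\pi)^{d/2}\|f\|_\infty$. Condition on $Z_i$ and use $e^y\le1+2y$ on $[0,1]$ to get
\[
\E e^{N_i}\le e(1+2Av)^{n-1}\le e^{1+2Anv}.
\]
Hence the event $\Omega=\{\max_iN_i\le(2A+1)nv\}$ satisfies $\P(\Omega^c)\le ne^{1-nv}$. On $\Omega$, the claim follows from \eqref{variance} and \eqref{sieve}.
\end{proof}

From now on, $\sigma=B\sqrt{C_1/n}$.

\begin{lemma}\label{tail}
For every $h\in L_2(K)$ and $x>0$,
\[
\P\big(\Omega\cap\{|\nu(h)|>2\sigma\|h\|\sqrt x\}\big)\le2e^{-x}.
\]
\end{lemma}

\begin{proof}
For all real $y$,
\[
e^{y-y^2}\le\frac1{1-y+y^2}\le1+y+y^2,
\]
because $e^{y^2-y}\ge1-y+y^2>0$ and $(1-y+y^2)(1+y+y^2)=1+y^2+y^4$. Let $\theta>0$ and $W_i=\theta Y_i(h)/n$. Then $\E e^{W_i-W_i^2}\le1+\E W_i+\E W_i^2\le e^{\E W_i+\E W_i^2}$, and by independence
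\[
\E\exp\Big(\theta\nu(h)-\sum_i(W_i^2+\E W_i^2)\Big)\le1 .
\]
On $\Omega$ the sum is at most $\theta^2\sigma^2\|h\|^2$, so $\E[\ind_\Omega e^{\theta\nu(h)}]\le e^{\theta^2\sigma^2\|h\|^2}$. For $h\ne0$, take $\theta=\sqrt x/(\sigma\|h\|)$ and apply Markov's inequality, then do the same with $-h$.
\end{proof}

\subsubsection{Chaining}

The chain starts at a scale $r$, and its first step includes all pairs of points of the $r$-net, however distant. This is why no localization is needed.

\begin{lemma}\label{chaining}
Assume \eqref{entropy} and let $0<r\le1$. With probability at least $1-ne^{1-nv}-4\exp(-r^{-2\rho})$,
\[
|\nu(u-w)|\le C\sigma r^{-\rho}\big(\|u-w\|+r\big)\qquad\text{for all }u,w\in\LL .
\]
\end{lemma}

\begin{proof}
For $p\ge0$, let $r_p=2^{-p}r$ and let $\NN_p$ be a smallest $r_p$-net of $\LL$. Consider the sets of differences $D_0=\NN_0-\NN_0$ and $D_p=\NN_p-\NN_{p-1}$ for $p\ge1$. They satisfy $\log|D_p|\le2cr_p^{-2\rho}$. Apply Lemma~\ref{tail} to each $h\in D_p$ with $x_p=(2c+1)r_p^{-2\rho}+p$. The exceptional events have total probability at most
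\[
\sum_{p\ge0}2|D_p|e^{-x_p}\le2\exp(-r^{-2\rho})\sum_{p\ge0}e^{-p}\le4\exp(-r^{-2\rho}).
\]
Since $p\le C4^{\rho p}\le Cr_p^{-2\rho}$, on the rest of $\Omega$ we have
\[
|\nu(h)|\le C\sigma r_p^{-\rho}\|h\|\qquad\text{for all }p\ge0\text{ and }h\in D_p .
\]
For $u\in\LL$, choose $u_p\in\NN_p$ with $\|u-u_p\|\le r_p$. Then $\|u_p-u_{p-1}\|\le3r_p$. As $\nu$ is continuous and $\rho<1$,
\[
|\nu(u-u_0)|\le\sum_{p\ge1}|\nu(u_p-u_{p-1})|\le C\sigma\sum_{p\ge1}r_p^{1-\rho}\le C\sigma r^{1-\rho}.
\]
The same holds for $w-w_0$. Finally $u_0-w_0\in D_0$, so $|\nu(u_0-w_0)|\le C\sigma r^{-\rho}(\|u-w\|+2r)$. Add the three bounds.
\end{proof}

\subsection{Proof of Theorems \ref{main} and \ref{nonexact}}

\subsubsection{Proof of Theorem \ref{main}}

Let $r=n^{-\tau/(2\kappa)}$, and let $n$ be large enough that $\lambda\in(0,1]^d$. By \eqref{tuning},
\begin{equation}\label{balance}
\lambda_j^{s_j}\asymp r^{2\kappa-1}\qquad\text{and}\qquad\frac B{\sqrt n}\asymp r^{2\kappa+\rho-1}.
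\end{equation}
By \eqref{half}, $nv\ge n/B^2\asymp r^{-2(2\kappa+\rho-1)}$. This is a larger power of $n$ than $r^{-2\rho}=n^{\rho\tau/\kappa}$. So for large $n$ the event of Lemma~\ref{chaining} fails with probability at most $5\exp(-n^{\rho\tau/\kappa})$, which is less than $e^{-t}$ for $n\ge n_0(t)$. We work on this event and write $\hat g=\hat g_n^\lambda$.

Let $g\in\GG$ and $h=\ell(\hat g)-\ell(g)$. Since $\hat g$ minimizes $R_n^\lambda$, we have $\langle h,\hat f_\lambda\rangle\le0$. Therefore
\[
R(\hat g)-R(g)\le\langle h,f-\hat f_\lambda\rangle=\langle h,f-\KK_\lambda*f\rangle-\nu(h).
\]
By Lemma~\ref{bias} and the Cauchy--Schwarz inequality on $K$, the first term is at most $C\|h\|\sum_j\lambda_j^{s_j}$. Lemma~\ref{chaining} bounds the second. With \eqref{balance}, we obtain
\begin{equation}\label{basic}
R(\hat g)-R(g)\le Cr^{2\kappa-1}\big(\|\ell(\hat g)-\ell(g)\|+r\big)\qquad\text{for all }g\in\GG .
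\end{equation}
As \eqref{basic} holds for all $g$ simultaneously, we may take $g=g^*(\hat g)$. By \textbf{MA($\kappa$)}, the excess risk $\Delta=R(\hat g)-\inf_\GG R$ satisfies
\[
\Delta\le Cr^{2\kappa-1}\big(\Delta^{1/(2\kappa)}+r\big).
\]
Either $\Delta\le r^{2\kappa}$, or $r<\Delta^{1/(2\kappa)}$ and then $\Delta^{(2\kappa-1)/(2\kappa)}\le2Cr^{2\kappa-1}$. In both cases $\Delta$ is at most a constant times $r^{2\kappa}=n^{-\tau}$. \qed

\subsubsection{Proof of Theorem \ref{nonexact}}

Inequality \eqref{basic} was obtained without the margin assumption, and we use it with $\kappa=1$. Now $\|\ell(g)\|^2\le MR(g)/c_0$ for every $g$. With $a=\sqrt{R(\hat g)}$ and $b=\sqrt{R(g)}$, this gives $a^2-b^2\le Cr(a+b+r)$. Either $a\le r$, or we divide by $a+b>r$; in both cases $a\le b+Cr$. Hence $a^2\le(1+\delta)b^2+C(1+\delta^{-1})r^2$. Take the infimum over $g$ and recall that $r^2=n^{-\tau}$. \qed

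\section{Appendix}\label{s:appendix}

\subsection{Technical lemma for the bias}

The following estimate is standard \citep[see][Proposition 1]{comte}.

\begin{lemma}\label{bias}
Let $f\in\HH(s,L)$ be a density, and assume \textbf{(K1)} and \textbf{K($m$)} with $m=\lfloor s\rfloor$. Then
\[
\|\KK_\lambda*f-f\|_\infty\le C\sum_{j=1}^d\lambda_j^{s_j}\qquad\text{and}\qquad\|f\|_\infty\le C .
\]
\end{lemma}

\begin{proof}
Normalize the factors of $\KK$ so that $\int\KK_j=1$, and let $T_j\varphi(x)=\int\KK_j(y)\varphi(x-\lambda_jye_j)dy$. The operator $T_j$ has norm at most $\int|\KK_j|$ on $L_1$ and on $L_\infty$. The function $y\mapsto f(x-\lambda_jye_j)$ differs from its Taylor polynomial of degree $m_j$ at $0$ by at most $L|\lambda_jy|^{s_j}$. By \textbf{K($m$)}, this polynomial integrates against $\KK_j$ to $f(x)$. Hence $\|T_jf-f\|_\infty\le C\lambda_j^{s_j}$, and the first bound follows from
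\[
\KK_\lambda*f-f=T_1\cdots T_df-f=\sum_{j=1}^dT_1\cdots T_{j-1}(T_jf-f).
\]
With $\lambda=(1,\dots,1)$ it gives $\|f\|_\infty\le\|\KK*f\|_\infty+C\le\|\KK\|_\infty+C$, and $\KK$ is bounded by \textbf{(K1)}.
\end{proof}

\subsection{The moment condition on the kernel}\label{s:counter}

This subsection is not used in the proofs. It shows that Theorem~\ref{main} becomes false, even under the bracketing condition, if the absolute moment in \textbf{K($m$)} is only of order $m_j$.

Take $d=1$, Laplace noise and $0<\alpha<s<1$, so that $m=0$. Let $\KK$ be the convolution of the Fej\'er density $(1-\cos x)/(\pi x^2)$ with the density proportional to $(1+|x|)^{-1-\alpha}$. It is an even probability density, so it meets the weakened form of \textbf{K($0$)}. It also satisfies \textbf{(K1)}, and $\KK(x)\ge c_1(1+|x|)^{-1-\alpha}$ for some $c_1>0$. Let $f$ be a Lipschitz density on $\R$ supported in $[0,1]$, and set
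\[
K=[0,3],\qquad\GG=[0,1],\qquad\ell(g,x)=\big(g-\ind_{[2,3]}(x)\big)^2 .
\]
Then $R(g)=g^2$ and $|\ell(g,x)-\ell(g',x)|\le2|g-g'|$. So \textbf{MA($1$)} holds, and the entropy condition holds with brackets for any $\rho\in(0,1)$.

We have $R_n^\lambda(g)=Ig^2-2Jg+J$, where $I=\int_0^3\hat f_\lambda$ and $J=\int_2^3\hat f_\lambda$. As $\lambda\to0$, $\E I\to1$, while the lower bound on $\KK$ gives $\E J\ge c_2\lambda^\alpha$ with $c_2>0$. The bound \eqref{variance} still holds, since $f$ is bounded. With \eqref{balance}, it shows that the standard deviations of $I$ and $J$ are $O(B/\sqrt n)=o(\lambda^s)$. Hence, with probability tending to one,
\[
\hat g_n^\lambda=\min(1,J/I)\ge c_2\lambda^\alpha/2 .
\]
The excess risk is then at least of order $\lambda^{2\alpha}\asymp n^{-\tau\alpha/s}$, which is not $O(n^{-\tau})$.

\end{document}
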